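# Half-Price Lunch Theorems for Multiobjective Optimisation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparative metrics, which score one optimiser's result against another's, are known to escape the No Free Lunch (NFL) theorem. We ask what this escape is worth in function evaluations, for antisymmetric metrics on nondominated sets. If the metric is monotone under Pareto dominance, then on every permutation-closed set of problems no algorithm with $m$ evaluations outperforms, on average, any algorithm with $2m$. With two objectives the factor 2 is exact; with one objective and i.i.d. fitnesses, 1.9 suffices. Conversely, every metric that is not a difference of absolute scores allows a constant-factor saving against every deterministic algorithm, for large budgets and suitable permutation-closed sets on large search spaces. This identifies the metrics for which NFL always holds. Finally, Zitzler's Cover metric is not monotone, and its savings are unbounded. On suitable permutation-closed sets, and for large $m$, every deterministic algorithm with $m\ln m/(4\ln\ln m)$ evaluations is outperformed on average by one with $m$.

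## 1 Introduction

The NFL theorem [12] says that all black-box algorithms obtain the same distribution of results when the problem is drawn uniformly from the set of all problems. It does not say how the results of two algorithms are paired on individual problems. Multiobjective optimisers are often judged by such pairings, and Corne and Knowles [2] showed that this leaves 'free leftovers': a comparative metric, summed over a whole permutation space, can favour one algorithm over another. They closed by asking how applicable this result is, and which metrics produce it.

An advantage at equal budgets might disappear when the loser is allowed one more evaluation, or it might survive a thousandfold increase. We therefore measure leftovers by *how many evaluations they save*. For antisymmetric metrics that depend only on the two nondominated sets, we obtain the following answers.

- **Monotone metrics save at most half.** On any permutation-closed set, an algorithm with twice its opponent's budget is never outperformed (Theorem 1).
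- **With two objectives, half is exact.** One evaluation fewer does not suffice. Moreover, for each $c<2$, some hypervolume comparison lets every deterministic algorithm be beaten with $1/c$ of its budget (Theorem 2).
- **One objective is different.** For i.i.d. fitnesses, the factor 2 can then be replaced by 1.9 (Theorem 3).
- **Every metric saves a constant factor, unless it is a difference of absolute scores** (Theorem 4). This answers the question of [2] about metrics, when all budgets and all permutation-closed sets are allowed.
- **Cover saves more than any constant factor** (Theorem 6). Under this metric, an algorithm that sees a vanishing fraction of the search space can even outperform one that sees nearly all of it.

The savings are obtained for large budgets, on permutation-closed sets that we construct, by an algorithm that can simulate its deterministic opponent. On each of these sets, NFL holds for every absolute metric.

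Section 2 reviews earlier work and section 3 fixes notation. Section 4 proves the Half-Price theorem and its sharpness, and section 5 treats a single objective. Section 6 classifies metrics, section 7 deals with Cover, and section 8 concludes.

## 2 About NFL and Comparative Performance

Two lines of work are relevant. The first establishes where NFL holds. Schumacher, Vose and Whitley [8] identified the sets closed under permutation (c.u.p.), and Igel and Toussaint [6] gave the weighted version. Multiobjective versions for absolute performance appear in [2] and [9].

The second finds exceptions. Wolpert and Macready [12] exhibited head-to-head minimax distinctions, and observed that they vanish when the two samples cannot overlap. Corne and Knowles [2] showed that on permutation spaces each algorithm beats some opponent under some metric, where both opponent and metric are built for the purpose. They also studied distinctions caused by bounded archives [3]; our archives are unbounded. McDermott [7] lists comparative multiobjective metrics among the situations where NFL does not apply, and Wolpert [11] names head-to-head behaviour as a direction for research. We know of no earlier bound, in either direction, on the budget that such a comparison can save.

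Three of our ingredients are borrowed. Revealing fitnesses only when they are requested is Culberson's view of NFL [4]. The proof of Theorem 1 builds on the non-overlap observation of [12]. Measuring an advantage by the extra resources that cancel it is familiar from online algorithms [10] and auction theory [1].

## 3 Preliminaries and Notation

The search space $X$ is finite, with $n=|X|$. Fitnesses lie in $Y=Y_1\times\dots\times Y_k$, where $Y_i\subseteq\mathbb R$, and are maximised. A set $A$ *covers* a vector $y$ if some member of $A$ is at least $y$ in every coordinate. We write $N(A)$ for the set of distinct nondominated vectors of $A$.

An algorithm chooses each point from the points and fitnesses it has already seen, and never revisits a point. It is *non-adaptive* if its sequence of points is fixed. Throughout, algorithm $a$ makes $m$ evaluations and obtains the fitness set $A$, and algorithm $b$ makes $M$ evaluations and obtains $B$, where $m\le M\le n$.

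A *metric* is a real function $\Psi(A,B)$ of nonempty finite subsets of $Y$ that depends only on $N(A)$ and $N(B)$, and is well-behaved in the sense of [2]:
$$\Psi(A,B)=-\Psi(B,A).$$
It is *absolute* if $\Psi(A,B)=\Phi(A)-\Phi(B)$ for some $\Phi$. It is *monotone* if $\Psi(A',B)\ge\Psi(A,B)$ whenever $A'\supseteq A$, or equivalently whenever $A'$ covers all of $A$. Monotone examples include:

- the score $+1$, $-1$ or $0$ given by dominance between sets;
- the difference of the two binary $\varepsilon$-indicator values [14];
- any odd nondecreasing function of the hypervolume difference, such as its sign.

The *orbit* of a problem $f_0:X\to Y$ consists of its rearrangements by permutations of $X$. An orbit is c.u.p., and its members share one Pareto front. A *symmetric weighting* is a finitely supported distribution on problems that is constant on each orbit. The uniform distribution on a c.u.p. set is an example. Another is a *product weighting*, in which the $f(x)$ are independent with a common finitely supported law. For finite $Y$, this includes the uniform distribution on all problems.

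Given a weighting, the *margin* of $a$ over $b$ is
$$\Delta(a,b)=\mathbb E\,\Psi(A,B),$$
and $a$ *outperforms* $b$ if $\Delta(a,b)>0$. Sets of problems always carry the uniform weighting, so this is the summed comparison of [2], normalised.

**Definition.** A metric *admits the ratio* $c\ge1$ if there is $\eta>0$ with the following property. For all sufficiently large $m$, and all $X$ sufficiently large in terms of $m$, there is an orbit on which, for every deterministic $b$ with $M=\lfloor cm\rfloor$, some deterministic $a$ has $\Delta(a,b)\ge\eta$.

The metric and the problems are thus fixed before $b$ is chosen, and the margin may not fade as the budget grows.

**Lemma 1.** On an orbit, the successive fitnesses seen by any non-revisiting procedure form a sample without replacement from the multiset of values of $f_0$. If the $f(x)$ are i.i.d., they form an i.i.d. sample.

**Proof of Lemma 1:** Given the evaluations so far, all arrangements of the remaining values on the unvisited points are equally likely. In the second case, the unvisited values remain i.i.d. ∎

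## 4 The Half-Price Lunch

However $b$ behaves, at most $m$ of its evaluations can overlap with those of $a$. With a doubled budget, it must therefore obtain a full sample of size $m$ that $a$ has not touched.

**Theorem 1 (Half-Price Lunch).** Let $\Psi$ be monotone and $M\ge2m$. Under every symmetric weighting, $\Delta(a,b)\le0$ for all algorithms $a$ and $b$. They may be randomised, and may share random numbers.

**Proof of Theorem 1:** Condition on the random numbers and on the orbit. Run $a$. Then run $b$, answering from memory whenever it requests a point visited by $a$, until it has evaluated $m$ other points. This takes at most $2m$ of its steps. Let $A'\subseteq B$ be the fitness set of those $m$ points.

By Lemma 1, the $2m$ evaluated fitnesses are exchangeable. Hence $(A,A')$ and $(A',A)$ have the same law, and $\mathbb E\Psi(A,A')=0$. Monotonicity and antisymmetry give $\Psi(A,B)\le\Psi(A,A')$. ∎

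To obtain savings we use one simple kind of algorithm. It first evaluates a *probe* of $s$ points. Depending on what it sees, it spends its remaining $t=m-s$ evaluations either *following* $b$, by running $b$ from the start, or staying apart from $b$.

We analyse this in an *ideal experiment*. Let $v_1,\dots,v_m,w_1,\dots,w_M$ be i.i.d. with a finitely supported law $\mu$. Put $B=\{w_1,\dots,w_M\}$ and
$$A=\begin{cases}\{v_1,\dots,v_s,w_1,\dots,w_t\}&\text{if } a \text{ follows},\\ \{v_1,\dots,v_m\}&\text{otherwise,}\end{cases}\tag{1}$$
where the decision is a function of the probe $v_1,\dots,v_s$. Let $\Delta^*=\mathbb E\Psi(A,B)$.

**Lemma 2.** Fix an ideal experiment and $\varepsilon>0$. For all sufficiently large $n$ there is an orbit on which, for every deterministic $b$, some deterministic $a$ has $\Delta(a,b)\ge\Delta^*-\varepsilon$. The same holds under the product weighting with law $\mu$.

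**Proof of Lemma 2:** Take $f_0$ with values in the support of $\mu$ and frequencies within $1/n$ of $\mu$. Choose distinct points $x_1,\dots,x_m$ uniformly at random. Let $a$ probe $x_1,\dots,x_s$, and then either run $b$ from the start or evaluate $x_{s+1},\dots,x_m$. If following would cause a revisit, $a$ finishes arbitrarily.

The probability that $b$ visits some $x_i$ is at most $mM/n$. Given that it does not, the $x_i$ are uniform among the points it leaves unvisited. Then (1) holds, with $v_i=f(x_i)$ and $w_j$ the $j$th fitness seen by $b$. By Lemma 1 these $m+M$ values are a sample without replacement. Its law does not depend on $b$, and tends to the i.i.d. law as $n\to\infty$. Under the product weighting it is exactly i.i.d.

Only finitely many values of $\Psi$ occur, so the margin, averaged over the $x_i$, tends to $\Delta^*$ uniformly in $b$. Fix a choice of the $x_i$ that does at least as well as the average. ∎

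We will twice use the following limit. Take a bottom value $\bot$, and finitely many values $y$ that dominate it, with *intensities* $\lambda_y>0$. Let $\mu(y)=\lambda_y/m$, with the remaining mass on $\bot$. A *$\tau$-set* is a random set that contains each $y\ne\bot$ independently with probability $1-e^{-\tau\lambda_y}$. When evaluating $\Psi$ on such sets, we adjoin $\bot$.

Let $0<h<1$, $t=\lfloor hm\rfloor$ and $M=\lfloor cm\rfloor$. As $m\to\infty$, the sets of non-bottom values in the four blocks of the ideal experiment converge in law to independent sets as follows.

| Block | Limit | Type |
|---|---|---|
| $v_1,\dots,v_s$ | $P$ | $(1-h)$-set |
| $v_{s+1},\dots,v_m$ | $V$ | $h$-set |
| $w_1,\dots,w_t$ | $W$ | $h$-set |
| $w_{t+1},\dots,w_M$ | $P'$ | $(c-h)$-set |

In the limit $B=W\cup P'$, while $A=P\cup W$ if $a$ follows and $A=P\cup V$ otherwise. There are finitely many outcomes, so expectations converge. By Lemma 2, *if some decision rule based on $P$ has a positive margin in this limit, then $\Psi$ admits the ratio $c$*.

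Now let $C_l=\{(i,l+1-i):1\le i\le l\}$, and let $H$ be hypervolume with the origin as reference point. Define the monotone metric
$$\Psi_l(A,B)=\mathbf 1[H(A)-H(B)\ge H(C_l)]-\mathbf 1[H(B)-H(A)\ge H(C_l)].$$
It counts wins by a prescribed hypervolume gap. If all fitnesses lie in $C_l\cup\{(0,0)\}$, an algorithm wins exactly when it finds all of $C_l$ and its opponent finds none of it.

**Theorem 2 (The Factor Two Is Exact).** With two objectives:

(a) For every $m\ge2$, $M=2m-1$ and $n\ge3m-1$, there are an orbit and deterministic algorithms for which $a$ outperforms $b$ under $\Psi_2$.

(b) $\Psi_l$ admits every ratio $c$ with $1\le c<2^{1-1/l}$.

**Proof of Theorem 2:** (a) Take the problems in which each vector of $C_2$ occurs once and all other points have fitness $(0,0)$. Choose disjoint sets $X_a$ and $X_b$ of sizes $m$ and $2m-1$. Let $a$ enumerate $X_a$. Let $b$ enumerate $X_b$, except that on first finding a front vector it enumerates $X_a$, as far as its budget allows, before resuming.

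Then $a$ wins exactly when both front vectors lie in $X_a$, which happens on $m(m-1)$ problems. It loses exactly when both lie among the first $m-1$ points of $X_b$, which happens on $(m-1)(m-2)$ problems.

(b) Give each vector of $C_l$ intensity $\lambda$, let $\bot=(0,0)$, and put $h=c/2$. Let $a$ follow exactly when $P$ is empty.

A win requires that $B$ be empty, $P$ be nonempty and $P\cup V=C_l$. As $\lambda\to0$, its probability is
$$e^{-lc\lambda}\Big[(1-e^{-\lambda})^l-(e^{-(1-h)\lambda}-e^{-\lambda})^l\Big]=(1-h^l)\lambda^l+O(\lambda^{l+1}).$$
A loss requires that $P$ and $W$ be empty and $P'=C_l$. Since $c-h=h$, its probability is
$$e^{-l\lambda}(1-e^{-h\lambda})^l=h^l\lambda^l+O(\lambda^{l+1}).$$
The hypothesis on $c$ says that $h^l<1/2$, so the margin is positive for a small fixed $\lambda$. ∎

The ratio of wins to losses in this proof approaches $(2/c)^l-1$. For any fixed $c<2$, it can be made as large as we please by increasing $l$.

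## 5 The Single-Objective Case

For absolute performance, the number of objectives makes no difference to NFL [2]. It does affect the value of the leftovers. By Lemma 2, Theorem 2(b) also holds for product weightings, and we now show that it has no single-objective counterpart there.

The proof splits the wins at a threshold. When the winning value is very good, we use the fact that $b$ finds such values more often than $a$. For the other wins, we use the evaluations of $b$ that cannot overlap with those of $a$.

**Theorem 3.** Let $k=1$, let $\Psi$ be monotone, and let $M\ge1.9m$. Under every product weighting, $\Delta(a,b)\le0$ for all algorithms $a$ and $b$, randomised or not.

**Proof of Theorem 3:** Condition on any random numbers. Put $c=M/m$ and $\delta=c-1$. By Theorem 1 we may assume $0.9\le\delta\le1$.

Write $f(x)=\gamma(\xi_x)$, where $\gamma$ is nonincreasing and the $\xi_x$ are independent exponential variables of mean $m$. Let $\alpha$ and $\beta$ be the least $\xi_x$ over the points visited by $a$ and $b$ respectively. By Lemma 1 they are exponential, with rates $1$ and $c$.

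Given the run of $b$, including its $\xi$-values, the values at points visited only by $a$ form an initial segment of an i.i.d. sequence. This segment has length at most $m$. With the roles reversed, the segment has length between $M-m$ and $M$. Consequently
$$\Pr(y\le\alpha<y'\mid\beta)\le1-e^{-(y'-y)}\qquad(0\le y\le y'\le\beta),\tag{2}$$
$$\delta e^{-cy}\big(1-e^{-(y'-y)}\big)\le\Pr(y\le\beta<y'\mid\alpha)\le c(y'-y)\qquad(0\le y\le y'\le\alpha).\tag{3}$$
The upper bounds hold because some term of the segment must fall in $[y,y')$. For the lower bound, it suffices that none of the first $M$ terms is below $y$ and one of the first $M-m$ is below $y'$. This has probability $e^{-cy}(1-e^{-\delta(y'-y)})$, and $1-e^{-\delta x}\ge\delta(1-e^{-x})$ by concavity.

Write $\Psi(A,B)=\psi(\alpha,\beta)$. Then $\psi$ is antisymmetric and nonincreasing in its first argument, and
$$\Delta(a,b)=\int_0^\infty\big[\Pr(\psi(\alpha,\beta)>r)-\Pr(\psi(\beta,\alpha)>r)\big]\,dr .$$
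Fix $r>0$ and put $\varphi(\theta)=\sup\{y\ge0:\psi(y,\theta)>r\}$, with $\sup\emptyset=0$. This function is nondecreasing, and $\varphi(\theta)\le\theta$. The boundary events $\alpha=\varphi(\beta)<\beta$ and $\beta=\varphi(\alpha)<\alpha$ are null by (2) and (3). So it suffices to prove
$$D:=\Pr(\alpha<\varphi(\beta))-\Pr(\beta<\varphi(\alpha))\le0 .$$
Let $\theta_0=0.12$, so that $e^{-\delta\theta_0}\le\delta$, and let $y_0=\varphi(\theta_0)\le\theta_0$. Write $D=D_1+D_2$, where $D_1$ is the contribution of $\min(\alpha,\beta)<y_0$.

Since $\varphi(\theta)\ge y_0$ for $\theta\ge\theta_0$,
$$D_1\le\Pr(\alpha<y_0\le\beta)-\Pr(\beta<y_0\le\alpha)+\Pr(\alpha<\beta<y_0)+\Pr(\beta<y_0\le\alpha<\theta_0).$$
The first difference equals
$$\Pr(\alpha<y_0)-\Pr(\beta<y_0)=e^{-cy_0}-e^{-y_0}\le-\delta y_0e^{-cy_0}.$$
By (2) and (3), the last two terms are at most $cy_0^2/2$ and $cy_0(\theta_0-y_0)$. Hence
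$$D_1\le y_0\big[c(\theta_0-y_0/2)-\delta e^{-cy_0}\big].\tag{4}$$

Next let $g(\theta)=1-\exp(-\max\{\varphi(\theta)-y_0,0\})$. Its Stieltjes measure $dg$ is carried by $[\theta_0,\infty)$, and gives $[\theta_0,\theta]$ mass at most $\theta-y_0$. By (2) and (3),
$$D_2\le\mathbb Eg(\beta)-\delta e^{-cy_0}\mathbb Eg(\alpha)=\int e^{-\theta}\big(e^{-\delta\theta}-\delta e^{-cy_0}\big)\,dg(\theta).$$
For $\theta\ge\theta_0$, the bracket is at most $\delta(e^{-\delta(\theta-\theta_0)}-e^{-cy_0})$. It is therefore at most $\delta cy_0$, and is nonpositive beyond $\theta_0+cy_0/\delta$. Thus
$$D_2\le\delta cy_0(\theta_0+cy_0/\delta-y_0)=cy_0(\delta\theta_0+y_0).\tag{5}$$
Adding (4) and (5) gives
$$D\le y_0\big[c(c\theta_0+y_0/2)-\delta e^{-cy_0}\big]\le y_0\big[0.6-0.9e^{-0.24}\big]\le0.\qquad∎$$

## 6 Which Metrics Leave Leftovers

The metrics $\Psi_l$ were chosen to make the saving large. To obtain some saving, any metric that is not absolute will do, whether or not it is monotone.

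The idea is that, at equal budgets, always following and never following both give a tie. If the two options differ in value for even one outcome of the probe, choosing the better option gives a strict advantage. We show that they can always be made to differ.

**Theorem 4 (Leftovers for Every Non-Absolute Metric).** Let $\Psi$ be a metric in the sense of section 3.

(a) If $\Psi$ is absolute, all algorithms with equal budgets tie under every symmetric weighting. If it is also monotone, $\Delta(a,b)\le0$ whenever $M\ge m$.

(b) If $\Psi$ is not absolute, there is $c_0>1$ such that it admits every ratio in $[1,c_0]$.

In particular, NFL holds for $\Psi$ at all equal budgets, on all c.u.p. sets over all search spaces, if and only if $\Psi$ is absolute.

**Proof of Theorem 4:** Part (a) follows from Lemma 1, since the first $m$ fitnesses seen by $b$ have the same law as those seen by $a$.

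For (b), there are sets with
$$\Psi(S_1,S_2)+\Psi(S_2,S_3)+\Psi(S_3,S_1)\ne0,\tag{6}$$
since otherwise $\Phi=\Psi(\cdot,S_3)$, for any fixed $S_3$, would show that $\Psi$ is absolute. Let $\top$ and $\bot$ be the coordinatewise maximum and minimum of $S_1\cup S_2\cup S_3$. Both belong to $Y$. Let $J=(S_1\cup S_2\cup S_3)\setminus\{\top,\bot\}$, and define
$$K(A,B)=\Psi(A,B)-\Psi(A,\{\top\})+\Psi(B,\{\top\}).$$
On subsets of $J\cup\{\top,\bot\}$, the function $K$ vanishes whenever either argument contains $\top$. It also has the same cyclic sum (6) as $\Psi$. Hence $K(P_0,B_0)\ne0$ for some $P_0,B_0\subseteq J$, with $\bot$ adjoined as usual.

Consider the limit experiment of section 4 with $c=1$ and with intensities on $J\cup\{\top\}$. The gain from following is
$$G(P)=\mathbb E\big[\Psi(P\cup W,B)-\Psi(P\cup V,B)\mid P\big].$$
Since $V$ and $W$ have the same law, we may replace $\Psi$ by $K$ here. Writing $\circ$ for the removal of $\top$, we obtain
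$$G(P_0)=e^{-\lambda_\top}\Big[\mathbb EK(P_0\cup W^\circ,B^\circ)-e^{-h\lambda_\top}\,\mathbb EK(P_0\cup V^\circ,B^\circ)\Big].\tag{7}$$

We choose the parameters in three steps.

1. The quantity $\mathbb EK(P_0,B^\circ)$ does not depend on $h$. It is a multilinear polynomial in the numbers $1-e^{-\lambda_y}$, $y\in J$, and it is not identically zero because $K(P_0,B_0)\neq0$. Choose these intensities to make it nonzero.
2. As $h\to0$, the second expectation in (7) tends to $\mathbb EK(P_0,B^\circ)$. Choose $h>0$ small enough that it is nonzero.
3. Neither expectation in (7) depends on $\lambda_\top$. Choose $\lambda_\top$ so that $G(P_0)\ne0$.

The pairs $(P\cup W,\,P'\cup W)$ and $(P\cup V,\,P'\cup W)$ are both exchangeable. So always following and never following both have margin zero, and $\mathbb EG(P)=0$. As $\Pr(P=P_0)>0$, the variable $G(P)$ is positive with positive probability.

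The rule 'follow when $G(P)>0$' therefore has margin $\mathbb E\max\{G(P),0\}>0$. With this rule and these parameters fixed, the margin is continuous in $c$. It remains positive on some interval $[1,c_0]$. ∎

Condition (6) is easy to check. The sets $\{(1,0),(0,1)\}$, $\{(1,0)\}$ and $\{(0,0)\}$ satisfy it for the dominance score, for the additive $\varepsilon$-indicator difference, and for the sign of the hypervolume difference with reference point $(-1,-1)$. Each of these standard comparisons therefore admits some ratio above 1 and, by Theorem 1, no ratio of 2 or more.

## 7 The Cover Metric

The example of a commonly used comparative metric in [2] is Zitzler's Cover [13]. Here $C(A,B)$ is the fraction of $N(B)$ covered by $A$. Write $U(B|A)=1-C(A,B)$ for the fraction left uncovered. The well-behaved form of Cover is
$$\Psi_C(A,B)=C(A,B)-C(B,A)=U(A|B)-U(B|A).$$
Because of its denominators, $\Psi_C$ is not monotone. One might suspect that it simply rewards small samples, so we first rule this out.

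**Theorem 5.** Let $M\ge m$. Suppose that both algorithms are non-adaptive, or that $b$ is random search with its own independent random numbers. Under Cover and any symmetric weighting, $\Delta(a,b)\le0$.

**Proof of Theorem 5:** Let the non-adaptive algorithms visit $X_a$ and $X_b$. Form $X'_a$ from $X_a\cap X_b$ by adding a uniformly random subset of $X_b\setminus X_a$, so that $|X'_a|=m$. Put $X'_b=X_a\cup(X_b\setminus X'_a)$. The two sizes and the intersection are unchanged, so the new fitness sets $(A',B')$ have the same law as $(A,B)$. It suffices to show that $\mathbb EU(A'|B')\le U(B|A)$ for each fixed $f$.

Choose one representative point in $X_b$ for each vector of $N(B)$. Suppose that $p$ representatives lie in $X_a$, that $q$ lie outside it, and that $r$ have fitnesses not covered by $A$. These $r$ are among the $q$. Let $q'$ and $r'$ count those of the $q$ and the $r$ that fall in $X'_a$.

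The representatives in $X'_a$ give distinct members of $N(A')$. A member of $N(A')$ not covered by $B'$ belongs to $N(B)$, is not covered by $A$, and has its representative in $X'_a$. Hence $U(A'|B')\le r'/(p+q')$, reading $0/0$ as $0$.

If $q=0$ we are done. Otherwise $\mathbb E[r'\mid q']=rq'/q$ and $q'/(p+q')\le q/(p+q)$. The expectation is thus at most $r/(p+q)=U(B|A)$.

For random search, condition on the orbit and extend the run of $a$ through all of $X$. By Lemma 1 it lists the fitnesses in uniformly random order. Random search selects an independent set of positions in this list, which reduces the claim to the non-adaptive case. ∎

A single adaptive decision changes the outcome.

**Theorem 6 (Unbounded Savings under Cover).** Let $m$ be sufficiently large, put $c=M/m$, and use Cover with two objectives.

(a) Suppose $1\le c\le\ln m/(4\ln\ln m)$. For all sufficiently large $n$ there is an orbit on which, for every deterministic $b$, some deterministic $a$ has
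$$\Delta(a,b)\ge\tfrac1{30}(80c)^{-(2c+3)}.$$
In particular, Cover admits every ratio.

(b) Suppose $m\le M\le m^{5/4}$ and $n=M+m$. There is an orbit on which, for every non-adaptive $b$, some deterministic $a$ has
$$\Delta(a,b)\ge\frac1{30(c+1)^2}.$$

The construction uses two special vectors, $y$ and $z$. If either algorithm finds $z$, the comparison is almost a tie. If neither does, finding $y$ earns a large score. On finding $y$, algorithm $a$ follows $b$. This reduces the number of points that the two visit between them, and so makes it much more likely that $z$ stays hidden. The problems on which $a$ is lucky therefore count for far more than those on which $b$ is lucky.

**Proof of Theorem 6:** Divide the antichain $\{(i,d-i):1\le i\le d\}$ into three consecutive segments $Q$, $R$ and $S$, with
$$|Q|=\lceil m^{0.9}\rceil,\qquad|S|=\lceil m^{0.55}\rceil.$$
The size of $R$, and hence $d$, is chosen below. Add the vectors
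$$y=(|Q|,\,d-1),\qquad z=(|Q|+|R|,\,d-1).$$
Then $y$ dominates exactly $Q$, the vector $z$ dominates exactly $Q\cup R\cup\{y\}$, and there are no other dominance relations.

Use (1) with $s=\lceil m/2\rceil$ and $t=\lfloor m/2\rfloor$. Let $L$ be the event that the probe contains $y$, and let $a$ follow exactly on $L$. Let $Z$ be the event $z\notin A\cup B$.

Call an outcome $(v,w)$ *regular* if all of the following hold.

- Every vector of $Q\cup S$ occurs both in the probe and in $w$.
- No vector of $R$ occurs twice in $(v,w)$.
- The probe and $w_1,\dots,w_t$ each contain between $0.4m^{0.6}$ and $0.6m^{0.6}$ vectors of $R$.
- The whole of $w$ contains at most $2cm^{0.6}$ vectors of $R$.

In both parts of the theorem $c\le m^{1/4}$. For regular outcomes and large $m$ we have four estimates.

1. If $z\in B$, then $N(B)=S\cup\{z\}$, so $U(B|A)\le m^{-0.55}$.
2. If $z\in A\setminus B$, then $U(B|A)=0$.
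3. If $Z$ holds and $y\notin B$, then $N(B)=Q\cup S\cup(B\cap R)$. Hence $U(B|A)\le2cm^{-0.3}\le1/20$.
4. If $Z$ and $L$ hold, then $N(A)=S\cup\{y\}\cup(A\cap R)$ has at most $1.3m^{0.6}$ members. The probe's vectors from $R$ are not covered by $B$, so $U(A|B)\ge1/4$.

Together they give, for regular outcomes,
$$\Psi_C(A,B)\ge\tfrac14\mathbf 1_{Z\cap L}-\mathbf 1_Z\big(\tfrac1{20}+\mathbf 1[y\in B]\big)-m^{-0.55}.\tag{8}$$
For other outcomes, (8) fails by at most 2.

*Part (a).* Let $|R|=m^4$. Let $\mu'$ give mass $1/(20M)$ to $y$, spread mass $m^{-0.4}$ evenly over $R$, and spread the rest evenly over $Q\cup S$. Put
$$\pi=1-\Big(1-\frac1{20M}\Big)^s\ge\frac{s}{40M}\ge\frac1{80c},$$
and define $u$ by $(1-u)^t=\pi$. Let $\mu$ produce $z$ with probability $u$, and otherwise draw from $\mu'$.

Since $u\le\ln(80c)/t=o(1)$, each vector of $Q\cup S$ has mass at least $m^{-0.9}/2$. The probe misses it with probability at most $\exp(-m^{0.1}/4)$, and so does $w$. A repetition in $R$ has probability at most $(M+m)^2/m^4$. Chernoff bounds control the counts in $R$. The ideal experiment is therefore regular with probability $1-o(1/m)$.

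Let $\omega=(1-u)^{M+s}$, the probability that $z$ occurs neither in the probe nor in $w$. On $L$, no other draws enter $A\cup B$. Off $L$, another $t$ draws do. Hence
$$\Pr(Z\cap L)=\omega\pi,\qquad\Pr(Z\setminus L)=\omega(1-\pi)(1-u)^t\le\omega\pi .$$
The event $Z$ is the intersection of $\{z\notin B\}$ with an event depending only on $v$. Given $Z$, the $w_j$ are thus i.i.d. with law $\mu'$, and $\Pr(y\in B\mid Z)\le1/20$. Taking expectations in (8),
$$\Delta^*\ge\frac{\omega\pi}4-\frac{2\omega\pi}{10}-2m^{-0.55}=\frac{\omega\pi}{20}-2m^{-0.55}.$$

For large $m$ we have $(M+s)/t\le2c+2$. By the bound on $c$,
$$\omega\pi\ge\pi^{2c+3}\ge(80c)^{-(2c+3)}\ge m^{-1/2-o(1)}.$$
So $\Delta^*\ge(80c)^{-(2c+3)}/25$ for large $m$, and Lemma 2 completes part (a).

*Part (b).* Let $|R|=\lceil nm^{-0.4}\rceil$. Let $f_0$ take each value of $R\cup\{y,z\}$ once, and take the values of $Q\cup S$ as equally often as possible on the remaining points.

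Let $x_1,\dots,x_m$ be the points that $b$ does not visit, and let $a$ use them as in Lemma 2. Then (1) holds exactly, with $(v,w)$ a uniformly random arrangement of the values of $f_0$. Chernoff bounds remain valid for sampling without replacement [5], so the outcome is again regular with probability $1-o(1/m)$.

If $L$ fails, the two algorithms together visit all of $X$, and one of them finds $z$. So $Z\subseteq L$. On $L$, the only copy of $y$ lies in the probe, so $y\notin B$. Finally, $Z$ holds exactly when $y$ is among $v_1,\dots,v_s$ and $z$ is among $v_{s+1},\dots,v_m$. Thus
$$\Pr(Z)=\frac{st}{n(n-1)}\ge\frac1{5(c+1)^2}.$$
By (8), and since $(c+1)^2\le4\sqrt m$,
$$\Delta(a,b)\ge\tfrac15\Pr(Z)-2m^{-0.55}\ge\frac1{30(c+1)^2}.\qquad∎$$

With $M=\lfloor m^{5/4}\rfloor$ in part (b), the winner evaluates about $n^{4/5}$ points, and the loser evaluates all but about $n^{4/5}$.

## 8 Concluding Summary

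For monotone comparative metrics, NFL survives up to a factor of two in the budget. With two objectives that factor cannot be improved. With one objective and i.i.d. fitnesses it can, so the number of objectives matters here although it does not for absolute performance. Among metrics on nondominated sets, only differences of absolute scores obey NFL for all budgets and all c.u.p. sets.

These results bear on how experiments are read. Suppose that an optimiser beats another on average, under a monotone metric, with at most half the evaluations. Theorem 1 then shows that the problem distribution is not symmetric, so the advantage depends on structure in the problems. For mean Cover, Theorem 6 shows that no constant budget ratio supports the same conclusion.

The savings have limits. They rely on simulating a deterministic opponent, or one whose seed is known. The problem sets are constructed and have repeated fitness values. The margins can be small, and under Cover they come from rare large wins that outweigh frequent small losses. We have not tried to reduce the very large values of $m$ that Theorem 6 requires.

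Two quantities remain undetermined: the exact single-objective factor for product weightings, which lies in $(1,1.9]$, and the largest saving possible under Cover as a function of $m$.
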